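# Exact Step-Size Limits for Multitask Diffusion Adaptation over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask diffusion LMS is stable in the mean on an explicit interval of step-sizes, but its mean-square guarantee asks for a step-size that is "sufficiently small". In this paper, we determine which step-sizes are safe for all inputs that obey given second- and fourth-moment bounds. The inputs may be colored, non-Gaussian, and different at every node. For node-transitive networks with normal, possibly asymmetric, weight matrices, we obtain a closed-form condition. It is necessary and sufficient for the multitask and single-task algorithms, and tight within a factor of at most $5/4$ for the clustered algorithm on an explicit range. For arbitrary weights, we give a sufficient condition and a variance bound valid at every iteration. We also show that, on every network, white Gaussian inputs cause almost-sure divergence once the necessary condition fails by a universal factor.

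## I. Introduction

The step-size of an adaptive network sets how fast it can learn, and mean-square stability sets how large the step-size can be. For a single LMS filter with Gaussian input, this limit is classical and is governed by the trace of the input covariance [7]. Cooperating nodes average out part of their gradient noise, so a network can tolerate larger steps than its members. The size of this gain depends on both the weights and the data.

Diffusion LMS was introduced in [2], and its stability was compared with that of consensus in [3]. Chen, Richard and Sayed [1] extended it to clustered multitask networks with asymmetric regularization of strength $\eta$. They proved stability in the mean for $\mu<2/(\lambda+2\eta)$, where $\lambda$ bounds the covariance eigenvalues. They obtained mean-square stability for sufficiently small $\mu$, after neglecting second-order terms. Later multitask analyses cover asynchronous networks [4], general costs [5] and learned graphs [6], again with emphasis on small steps. For one fully specified data distribution, the loop-gain theory of [8], [9] gives an exact spectral-radius test.

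The closest work is that of Vogels, Hendrikx and Jaggi [10], who treat single-task networks with symmetric weights. They introduced an *effective number of neighbors*, solved the case of identical white Gaussian inputs on regular graphs exactly, and gave sufficient step-size conditions for convex costs. Convergence rates that use the whole spectrum of the weights appear in [11]. Lyapunov exponents and heavy tails of decentralized least-squares recursions are studied in [12].

To our knowledge, these works leave the exact limit open when the covariances are unknown, differ between nodes, and do not commute. We determine it for node-transitive networks whose combination matrix and regularization Laplacian are normal and commute. If their joint eigenvalues are $(a_i,q_i)$, the governing condition is

$$
\frac{\mu^2\lambda\kappa}{N}\sum_{i=1}^N\frac{|a_i|^2}{1-|a_i|^2\,|1-\mu(\lambda+\eta q_i)|^2}<1, \tag{1}
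$$

where $\kappa$ is a fourth-moment parameter. Throughout the mean-stability interval of [1], condition (1) is necessary and sufficient for the multitask and single-task algorithms to be mean-square stable for all admissible data. In particular, the white model of [10] is exactly the worst case on these networks. Neither the smallest covariance eigenvalue nor a small-step approximation enters.

Section II recalls the algorithm, and Section III formulates the stability problem. Section IV proves the exact limit and a bound for arbitrary networks. Section V treats almost-sure divergence. Section VI works out examples, and Section VII lists what remains open.

## II. Network model and multitask diffusion LMS

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | Euclidean norm of a vector |
| $\langle X,Y\rangle$, $\lVert X\rVert$ | Frobenius inner product and norm |
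| $\lVert X\rVert_2$, $\rho(X)$ | Spectral norm and spectral radius |
| $Y_s$, $Y_a$ | Symmetric and antisymmetric parts of $Y$ |
| $\lvert T\rvert$ | $(TT^\top)^{1/2}$, for a normal matrix $T$ |
| $X_{k\ell}$ | $L\times L$ block of an $LN\times LN$ matrix |

An $N\times N$ matrix $T$ that acts on block vectors stands for $T\otimes I_L$.

Each of $N$ nodes observes $d_k(n)=x_k^\top(n)w_k^\star+z_k(n)$, where $w_k^\star\in\mathbb R^L$ is constant on each cluster. Starting from a deterministic state, the algorithm of [1] runs

$$
\begin{aligned}
\psi_k(n+1)&=w_k(n)+\mu\sum_\ell c_{\ell k}\big(d_\ell(n)-x_\ell^\top(n)w_k(n)\big)x_\ell(n)+\mu\eta\sum_\ell\rho_{k\ell}\big(w_\ell(n)-w_k(n)\big),\\
w_k(n+1)&=\sum_\ell a_{\ell k}\,\psi_\ell(n+1).
\end{aligned} \tag{2}
$$

The matrix $A=[a_{\ell k}]$ is left-stochastic, $C=[c_{\ell k}]$ is right-stochastic, and both vanish between clusters. The matrix $P=[\rho_{k\ell}]$ is right-stochastic, and $Q=I-P$. We allow $\rho_{kk}>0$, which covers nodes with no neighbor outside their cluster. Two cases of (2) are singled out in [1]:

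- the *multitask* algorithm, with $A=C=I$;
- the *single-task* algorithm, with $\eta=0$, for which we set $P=I$.

We call the network *normal* if $A$ and $P$ are commuting normal matrices. We call it *transitive* if any node can be mapped to any other by a permutation that preserves $A$ and $P$. Both properties hold when the nodes form an abelian group and the weights depend only on differences. This includes directed rings, tori and hypercubes, with the cosets of a subgroup as clusters.

## III. Problem formulation

### A. Data model and error recursion

Let $R_{x,k}=E\{x_k(n)x_k^\top(n)\}$, $Z_k(n)=x_k(n)x_k^\top(n)-R_{x,k}$ and $R_k=\sum_\ell c_{\ell k}R_{x,\ell}$.

**Assumption 1** (Independent data). All regressors and noises are mutually independent, with laws that do not depend on $n$. The noises have zero mean and variance at most $\sigma^2$.

**Assumption 2** (Moment bounds). For given $\lambda,\kappa>0$ and all $k$,

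$$
0\prec R_k\preceq\lambda I,\qquad E\{Z_k^2\}\preceq\kappa R_{x,k}.
$$

The second bound is a centered form of a standard least-squares condition [13]. Gaussian inputs have $E\{Z_k^2\}=R_{x,k}^2+\operatorname{tr}(R_{x,k})R_{x,k}$. Thus $\kappa=(L+1)\lambda$ covers all Gaussian inputs with $R_{x,k}\preceq\lambda I$.

We work throughout in the mean-stability interval of [1],

$$
0<\mu<\frac{2}{\lambda+2\eta}, \tag{3}
$$

and we write

$$
m=\mu\lambda,\qquad \beta=\mu^2\lambda\kappa,\qquad \nu=\frac{\mu}{1-\mu\eta},\qquad W=I-\mu\eta Q .
$$

Condition (3) says that $\mu\eta<1$ and $\nu\lambda<2$. The stacked error $v(n)=w(n)-w^\star$ satisfies

$$
v(n+1)=B(n)v(n)+\mu A^\top p_{zx}(n)-\mu\eta A^\top Qw^\star,\qquad B(n)=A^\top[W-\mu H_x(n)]. \tag{4}
$$

Here $H_x(n)$ is block diagonal with blocks $\sum_\ell c_{\ell k}x_\ell(n)x_\ell^\top(n)$, and $p_{zx}(n)$ has blocks $\sum_\ell c_{\ell k}x_\ell(n)z_\ell(n)$. With $H_R=\operatorname{diag}\{R_k\}$, the mean of $B(n)$ is

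$$
B=A^\top\big[(1-\mu\eta)(I-\nu H_R)+\mu\eta P\big], \tag{5}
$$

whose block maximum norm is less than one.

The algorithm is *mean-square stable* if every solution of the homogeneous recursion $v(n+1)=B(n)v(n)$ tends to zero in mean square. This is stability of the unapproximated matrix $K=E\{B^\top(n)\otimes B^\top(n)\}$ of [1]. The algorithm is *robustly stable* if it is mean-square stable for every $L$ and all data satisfying Assumptions 1 and 2.

### B. Isotropic inputs and a necessary condition

Let $C=I$. We call the inputs *isotropic* if $R_{x,k}=\lambda I$ and $E\{Z_k^2\}=\lambda\kappa I$ at every node. Such inputs exist for every $\kappa$ when $L=1$. White Gaussian inputs are isotropic with $\kappa=(L+1)\lambda$. Put $M_0=W-mI$ and $B_0=A^\top M_0$, and define an $N\times N$ matrix $G$ and a scalar $\Theta$ by

$$
G_{k\ell}=\sum_{t\ge0}\big([B_0^tA^\top]_{k\ell}\big)^2,\qquad \Theta=\beta\rho(G). \tag{6}
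$$

This is the loop gain of [8], [9], and the necessity of $\Theta<1$ is an instance of that theory. We prove it in a form that will be reused in Section V. Let $\mathbf a_\ell$ be column $\ell$ of $A^\top$.

**Lemma 1** (Necessary condition). *If $c>0$ and $c\Theta\ge1$, there are $z\ge1$ and an $N\times N$ matrix $\Sigma\succeq0$ such that*

$$
B_0^\top\Sigma B_0+c\beta\operatorname{diag}\{\mathbf a_\ell^\top\Sigma\mathbf a_\ell\}=z\Sigma \tag{7}
$$

*and $\mathbf a_\ell^\top\Sigma\mathbf a_\ell>0$ for some $\ell$. If $c\Theta>1$, then $z>1$. Consequently, robust stability requires $\Theta<1$.*

*Proof.* Let $G(z)$ be obtained by weighting term $t$ in (6) by $z^{-t-1}$. Its spectral radius is continuous on $[1,\infty)$ and tends to zero. Hence $c\beta\rho(G(z))=1$ for some $z\ge1$, and $z>1$ if $c\Theta>1$. Take a nonzero left Perron vector $y\ge0$ of $G(z)$, and set

$$
\Sigma=\sum_{t\ge0}z^{-t-1}(B_0^t)^\top\operatorname{diag}(y)B_0^t .
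$$

Then $c\beta\,\mathbf a_\ell^\top\Sigma\mathbf a_\ell=y_\ell$ and $B_0^\top\Sigma B_0=z\Sigma-\operatorname{diag}(y)$, which gives (7).

For isotropic inputs, the homogeneous recursion reads

$$
v(n+1)=B_0v(n)-\mu\sum_\ell\mathbf a_\ell\otimes Z_\ell(n)v_\ell(n). \tag{8}
$$

If $\Theta\ge1$, relation (7) with $c=1$ gives $E\{v^\top(n)\Sigma v(n)\}=z^nv^\top(0)\Sigma v(0)$. This rules out stability. ∎

## IV. Mean-square stability analysis

### A. Normal networks

In this subsection $C=I$. Write $\Pi=H_R/\lambda$, so that $0\prec\Pi\preceq I$, and let $M=W-m\Pi$. The second-moment matrix of the homogeneous recursion evolves by $X\mapsto A^\top\mathcal T(X)A$, where

$$
\mathcal T(X)=MXM^\top+\mathcal V(X),\qquad \mathcal V(X)=\mu^2\operatorname{diag}\big\{E\{Z_kX_{kk}Z_k\}\big\}.
$$

The difficulty is that $\Pi$ does not commute with the weights. We avoid it by letting $\Pi$ act on the left of $X$ and the weights on the right, since these two actions always commute.

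For symmetric $X$, let $D(X)$ be the symmetric block diagonal solution of the Lyapunov equation $\Pi^{-1}D+D\Pi^{-1}=2\operatorname{diag}\{X_{kk}\}$. Define the nonnegative quadratic form

$$
\omega(X)=\operatorname{tr}\big(D(X)\Pi^{-1}D(X)\big)=\langle D(X),X\rangle .
$$

**Lemma 2** (Fourth-moment term). *For symmetric $X$, we have $-m^2\omega(X)\le\langle X,\mathcal V(X)\rangle\le\beta\omega(X)$.*

*Proof.* Fix a node and drop its index. Let $Y$ be the corresponding block of $\Pi^{-1}D(X)$, so that $Y_s$ is the diagonal block of $X$. The node contributes $\operatorname{tr}(Y^\top RY)/\lambda$ to $\omega(X)$. Expanding $Z=xx^\top-R$ gives

$$
E\operatorname{tr}(YZYZ)=E(x^\top Y_sx)^2-\|R^{1/2}Y_sR^{1/2}\|^2+\|R^{1/2}Y_aR^{1/2}\|^2 .
$$

The first two terms on the right equal $E\operatorname{tr}(Y_sZY_sZ)$. Therefore

$$
E\operatorname{tr}(Y_sZY_sZ)\le E\operatorname{tr}\big((ZY)^2\big)\le E\|ZY\|^2\le\kappa\operatorname{tr}(Y^\top RY).
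$$

The same two terms are at least $-\|R^{1/2}YR^{1/2}\|^2\ge-\lambda\operatorname{tr}(Y^\top RY)$. Multiply by $\mu^2$ and sum over the nodes. ∎

The two bounds in the next lemma have remainders of opposite signs. Their cancellation gives the exact single-task limit.

**Lemma 3** (Completion of squares). *Let $X$ and $T$ be symmetric, and let $Y$ be a square matrix of the same size.*

*(a) If $\|T\|_2<1$, then*

$$
2\langle Y,X\rangle-\big(\|X\|^2-\langle X,TXT\rangle\big)\le\operatorname{tr}\big(Y^\top(I-T^2)^{-1}Y\big)-\tfrac12\|Y_a\|^2 .
$$

*(b) If $0\prec T\preceq I$, $F=T^{-2}-I$ and $Y=Y_0F$, then*

$$
2\langle Y,X\rangle-\big(\langle X,T^{-1}XT^{-1}\rangle-\|X\|^2\big)\le\operatorname{tr}(Y_0FY_0^\top)+\tfrac12\|Y_a\|^2 .
$$

*Proof.* Let $\chi(s)=(1+s)/(1-s)$. For $a,b\in(-1,1)$,

$$
\frac2{\chi(ab)}-\frac1{\chi(a^2)}-\frac1{\chi(b^2)}=\frac{2(a-b)^2(1-ab)}{(1+ab)(1+a^2)(1+b^2)}\ge0 .
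$$

By Cauchy–Schwarz, $\chi(ab)(y+y')^2\le2\chi(a^2)y^2+2\chi(b^2)y'^2$ for real $y,y'$. Work in an orthonormal basis where $T=\operatorname{diag}\{t_i\}$, and apply this to the scalar entries $Y_{ij},Y_{ji}$. Summing, and using $1/(1-s)=(\chi(s)+1)/2$, we get

$$
\sum_{i,j}\frac{(Y_s)_{ij}^2}{1-t_it_j}\le\sum_{i,j}\frac{Y_{ij}^2}{1-t_i^2}-\tfrac12\|Y_a\|^2 . \tag{9}
$$

The left side of (9) is the maximum over $X$ of the left side of (a). This proves (a).

For (b), we may assume $T\prec I$ by continuity. The maximum over $X$ is then the left side of (9) minus $\|Y_s\|^2$. Apply (9) to $Y^\top$, and use $\|Y_s\|^2=\|Y\|^2-\|Y_a\|^2$ and $(I-T^2)^{-1}-I=F^{-1}$. ∎

**Theorem 1** (Exact stability limit). *Consider a normal network with $C=I$, assume (3), and let $g$ be the largest row sum of $G$.*

- *If $A=I$ or $\eta=0$, set $\varepsilon=0$.*
- *Otherwise, assume $\kappa\ge\lambda$ and $\mu(\lambda+\eta)\le1$, and set $\varepsilon=\min\{1/4,\ \mu(\lambda+2\eta)/2\}$.*

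*Then algorithm (2) is robustly stable whenever $(1+\varepsilon)\beta g<1$.*

*If the network is also transitive, then $\beta g=\Theta$, and this number is the left side of (1). In that case the multitask and single-task algorithms are robustly stable if and only if (1) holds. The clustered algorithm is robustly stable for $\Theta<1/(1+\varepsilon)$, and is not for $\Theta\ge1$.*

*Proof.* The matrices $A^\top$ and $P$ are simultaneously unitarily diagonalizable and have spectral norm one. Hence $\|W\|_2\le1$ and $\|M_0\|_2\le|1-\mu\eta-m|+\mu\eta<1$. The row sums of $G$ are the diagonal entries of

$$
\sum_{t\ge0}(B_0^tA^\top)(B_0^tA^\top)^\top=|A|^2\big(I-|A|^2|M_0|^2\big)^{-1}. \tag{10}
$$

On a transitive network they coincide, so they equal both $\rho(G)$ and the normalized trace of (10). By Lemma 1, only sufficiency remains to be proved.

For small $\tau>0$, define the commuting symmetric matrices

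$$
\hat A=(1-\tau)|A|+\tau I,\quad F=\hat A^{-2}-I,\quad \Delta=I-|M_0|^2,\quad \Gamma=(F+\Delta)^{-1}.
$$

As $\tau\to0$, the matrix $\Gamma$ tends to (10). Fix $\tau$ such that $\hat g=(1+\varepsilon)\max_k\Gamma_{kk}$ satisfies $\beta\hat g<1$.

Set $\hat W=W$ if $A=I$ or $\eta=0$, and $\hat W=|M_0|+mI$ otherwise. In the latter case, $\mu(\lambda+\eta)\le1$ gives $\|M_0\|_2\le1-m$. So $\hat W$ is always a normal contraction, and $(\hat W-mI)(\hat W-mI)^\top=I-\Delta$. Put $\hat M=\hat W-m\Pi$, and define

$$
\Phi_1(X)=\|X\|^2-\langle X,\hat MX\hat M^\top\rangle,\qquad \Phi_2(X)=\langle X,\hat A^{-1}X\hat A^{-1}\rangle-\|X\|^2\ge0,
$$

and $\Phi=\Phi_1+\Phi_2$.

*Step 1: instability yields a symmetric $X\ne0$ with*

$$
\Phi(X)\le\beta\omega(X). \tag{11}
$$

We have $A^\top=\hat A^{1/2}U\hat A^{1/2}$ with $\|U\|_2\le1$. On symmetric matrices, the second-moment map is therefore similar to $X\mapsto U\mathcal S(X)U^\top$, where

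$$
\mathcal S(X)=\hat A^{1/2}\,\mathcal T(\hat A^{1/2}X\hat A^{1/2})\,\hat A^{1/2}.
$$

Instability forces the operator norm of $\mathcal S$ to be at least one. Since $\mathcal S$ preserves the positive semidefinite cone, its spectral radius is an eigenvalue, by the Perron–Frobenius theorem for cones.

If $A=I$, then $\mathcal S$ is the second-moment map itself. If $\eta=0$, then $\mathcal S$ is self-adjoint. In both cases $\mathcal S$ has an eigenvector $\tilde X$ with eigenvalue at least one. By Lemma 2, $X=\hat A^{1/2}\tilde X\hat A^{1/2}$ satisfies (11).

In the remaining case, $M=M_0+m(I-\Pi)$ and $\hat M=|M_0|+m(I-\Pi)$. Normality of $M_0$ gives $2|y^\top Mx|\le x^\top\hat Mx+y^\top\hat My$ for all $x,y$. Thus $M=\hat M^{1/2}U'\hat M^{1/2}$ for a contraction $U'$. Also, $\mathcal V$ is self-adjoint, and $|\langle X,\mathcal V(X)\rangle|\le\beta\omega(X)$ by Lemma 2 and $\kappa\ge\lambda$. Using Cauchy–Schwarz for the first part of $\mathcal T$ and polarization for the second, we obtain

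$$
2\langle X_1,\mathcal T(X_2)\rangle\le\sum_{i=1}^2\Big(\langle X_i,\hat MX_i\hat M\rangle+\beta\omega(X_i)\Big).
$$

Since $\mathcal S$ has norm at least one, we can choose symmetric $X_1,X_2$ with $\langle X_i,\hat A^{-1}X_i\hat A^{-1}\rangle=1$ and $\langle X_1,\mathcal T(X_2)\rangle\ge1$. One of them satisfies (11).

*Step 2: for every symmetric $X$,*

$$
\Phi_1(X)\ge\operatorname{tr}(\Pi X\Delta X). \tag{12}
$$

Expanding $\hat M$ gives

$$
\Phi_1(X)=\|X\|^2-\operatorname{tr}(X\hat WX\hat W^\top)+m\operatorname{tr}\big(\Pi X(\hat W+\hat W^\top)X\big)-m^2\operatorname{tr}(\Pi X\Pi X).
$$

By Cauchy–Schwarz and normality, $\operatorname{tr}(X\hat WX\hat W^\top)\le\operatorname{tr}(X\hat W\hat W^\top X)$. Since $X(I-\hat W\hat W^\top)X\succeq0$ and $\Pi\preceq I$, the first two terms are together at least $\operatorname{tr}(\Pi X(I-\hat W\hat W^\top)X)$. Moreover, $\operatorname{tr}(\Pi X\Pi X)\le\operatorname{tr}(\Pi X^2)$. Adding these bounds gives (12). In particular, $\Phi(X)>0$ for $X\neq0$.

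*Step 3: for every symmetric $X$, we have $\omega(X)\le\hat g\,\Phi(X)$.*

Let $D$ be symmetric and block diagonal. Split it as $D=Y+Y'$, with $Y=D\Gamma\Delta$ and $Y'=D\Gamma F$. Then $Y'_a=-Y_a$. The right side of (12) is $\|\Pi^{1/2}X\Delta^{1/2}\|^2$, so completing the square gives

$$
2\langle Y,X\rangle-\Phi_1(X)\le\operatorname{tr}(D\Pi^{-1}D\,\Gamma\Delta\Gamma). \tag{13}
$$

Lemma 3(b) with $T=\hat A$, together with $D^2\preceq D\Pi^{-1}D$, gives

$$
2\langle Y',X\rangle-\Phi_2(X)\le\operatorname{tr}(D\Pi^{-1}D\,\Gamma F\Gamma)+\tfrac12\|Y_a\|^2. \tag{14}
$$

We handle the last term in three cases.

- If $A=I$, then $F=0$ and $Y=D$, so $Y_a=0$.
- If $\eta=0$, then $\hat M=I-m\Pi$, $\Delta=m(2-m)I$ and $I-\hat M^2\succeq m(2-m)\Pi$. Lemma 3(a) with $T=\hat M$ lowers the right side of (13) by $\frac12\|Y_a\|^2$, which cancels this term.
- In general, $0\preceq\Gamma\Delta\preceq I$. Hence $\operatorname{tr}(Y^2)\ge0$ and $(\Gamma\Delta)^2\preceq\|\Delta\|_2\Gamma$. Since $\|\Delta\|_2\le\min\{1,2\mu(\lambda+2\eta)\}=4\varepsilon$, we get
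$$
\tfrac12\|Y_a\|^2=\tfrac14\big(\|Y\|^2-\operatorname{tr}(Y^2)\big)\le\varepsilon\operatorname{tr}(D\Pi^{-1}D\,\Gamma).
$$

Add (13) and (14). Because $D\Pi^{-1}D$ is block diagonal, all three cases give

$$
2\langle D,X\rangle-\Phi(X)\le(1+\varepsilon)\operatorname{tr}(D\Pi^{-1}D\,\Gamma)\le\hat g\operatorname{tr}(D\Pi^{-1}D).
$$

The choice $D=D(X)/\hat g$ completes Step 3.

It follows that $\beta\omega(X)\le\beta\hat g\,\Phi(X)<\Phi(X)$ for every symmetric $X\ne0$. This excludes (11), so the algorithm is stable. ∎

### B. Arbitrary networks

We now allow any $A$, $C$ and $P$. Let $p_t=(A^\top W)^tA^\top$, which is right-stochastic, and let $h_t$ be the largest entry of $p_tC^\top$. Since $p_{t+1}=A^\top Wp_t$, we have $1\ge h_0\ge h_1\ge\cdots$. Define

$$
\gamma=1-m(2-\nu\lambda)=\mu\eta+(1-\mu\eta)(1-\nu\lambda)^2\in[0,1),\qquad \theta=\beta\sum_{t\ge0}\gamma^th_t .
$$

With $1/N_e=(1-\gamma)\sum_t\gamma^th_t$, the inequality $\theta<1$ reads

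$$
\frac{\mu\kappa}{N_e}+\frac{\mu\lambda}{1-\mu\eta}<2. \tag{15}
$$

Deleting the first term gives back (3). The number $N_e\ge1$ plays the role of the effective number of neighbors of [10], but it uses largest entries in place of sums of squares. Section VI-C shows why this change is needed.

**Theorem 2** (Stability and variance on every network). *Under (3) and (15), algorithm (2) is robustly stable. Moreover, let $b=\sup_{k,n}|Ev_k(n)|$, which is finite. Under Assumptions 1 and 2, for all $k$ and $n$,*

$$
\|\operatorname{Cov}w_k(n)\|_2\le\frac{\mu(\sigma^2+\kappa b^2)}{(2-\nu\lambda)N_e-\mu\kappa}. \tag{16}
$$

*Proof.* Fix a node $k$ and a unit vector $\xi\in\mathbb R^L$. We represent the powers of (5), in Feynman–Kac fashion, by a random walk $J_t$ that carries a vector $\xi_t$ and is independent of the data. Draw $J_0$ from row $k$ of $A^\top$, and set $\xi_0=\xi$. At each step, do one of the following:

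- with probability $1-\mu\eta$, set $\xi_{t+1}=(I-\nu R_{J_t})\xi_t$ and draw $J_{t+1}$ from row $J_t$ of $A^\top$;
- with probability $\mu\eta$, set $\xi_{t+1}=\xi_t$ and draw $J_{t+1}$ from row $J_t$ of $PA^\top$.

By induction, the law of $J_t$ is row $k$ of $p_t$, and

$$
u_j(t):=\big([B^tA^\top]_{kj}\big)^\top\xi=E\{\xi_t\mathbf 1_{J_t=j}\}.
$$

Let $e_t=E|\xi_t|^2$ and $r_t=E\{\xi_t^\top R_{J_t}\xi_t\}\le\lambda e_t$. From $R_j^2\preceq\lambda R_j$ we get $e_{t+1}\le e_t-(1-\gamma)r_t/\lambda$. Therefore

$$
r_t\le\lambda-(1-\gamma)\sum_{i<t}r_i,
$$

and induction gives $\sum_{i\le t}r_i\le\lambda\sum_{i\le t}\gamma^i$. Since $h_t$ is nonincreasing, summation by parts yields

$$
\mu^2\kappa\sum_{t\ge0}h_tr_t\le\theta . \tag{17}
$$

For any fixed matrix $T$ with $L$ columns, Cauchy–Schwarz and $E\{c_{\ell J_t}\}\le h_t$ give

$$
\Big(\sum_jc_{\ell j}|Tu_j(t)|\Big)^2\le\big(E\{c_{\ell J_t}|T\xi_t|\}\big)^2\le h_t\,E\{c_{\ell J_t}|T\xi_t|^2\}. \tag{18}
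$$

Now subtract the mean from (4) and iterate. Writing $i=n-1-t$, we have

$$
\xi^\top\big(v_k(n)-Ev_k(n)\big)=\mu\sum_{t<n}\sum_\ell\sum_jc_{\ell j}\,u_j^\top(t)\big[x_\ell(i)z_\ell(i)-Z_\ell(i)v_j(i)\big].
$$

By Assumption 1, terms with different $(t,\ell)$ are uncorrelated, and so are the two parts of each term. Let $S_n=\max_j\|\operatorname{Cov}v_j(n)\|_2$ and $b_n=\max_j|Ev_j(n)|$. For fixed vectors $y_j$, Minkowski's inequality gives

$$
E\Big(\sum_jy_j^\top v_j(i)\Big)^2\le(S_i+b_i^2)\Big(\sum_j|y_j|\Big)^2 .
$$

Apply this conditionally on $Z_\ell(i)$. Then use (18) with $T=Z_\ell(i)$ and with $T=x_\ell^\top(i)$, and sum over $\ell$ using Assumption 2. The result is

$$
\operatorname{Var}\big(\xi^\top v_k(n)\big)\le\mu^2\sum_{t<n}h_tr_t\big[\sigma^2+\kappa(S_{n-1-t}+b_{n-1-t}^2)\big]. \tag{19}
$$

By (17) and induction from $S_0=0$, we get $S_n\le\theta(\sigma^2/\kappa+b^2)/(1-\theta)$. This is (16).

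For the homogeneous recursion, (19) holds with $\sigma=0$ and $b_n\to0$, and $S_n$ is bounded. Since every $R_j\succ0$, both $e_t$ and $r_t$ decay geometrically, uniformly in $k$ and $\xi$. Hence (17) and (19) give $\limsup S_n\le\theta\limsup S_n$, so $S_n\to0$. ∎

Theorem 2 extends Theorem 1, up to a constant, to transitive networks that are not normal.

**Corollary 1** (Transitive networks). *Consider a transitive network with $C=I$ in which all nonzero entries of $A$ are equal. If $\mu(\lambda+2\eta)\le1$, then $\theta\le3\Theta$. Robust stability thus holds for $\Theta<1/3$ and fails for $\Theta\ge1$.*

*Proof.* By transitivity, $W$ is doubly stochastic, and all rows and columns of $p_t$ have the same squared norm $s_t$. From $p_{2t+1}=p_tWp_t$ we get $h_{2t+2}\le h_{2t+1}\le s_t$. Equality of the weights gives $h_0=s_0$.

The step-size bound gives $0\le\gamma\le1-\nu\lambda$, so that $M_0\ge\gamma W$ entrywise. Hence $\Theta\ge\beta\sum_t\gamma^{2t}s_t$, while $\theta\le\beta s_0+2\beta\sum_t\gamma^{2t}s_t$. ∎

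## V. Almost-sure behavior analysis

Second moments can diverge because of rare events while typical runs remain bounded. For white Gaussian inputs, we now show that this can happen only within a fixed factor of $\Theta=1$, whatever the network.

For a nonnegative random variable $f$, let $\mathrm{GM}(f)=\exp E\log f$. For a standard Gaussian $\zeta$, put

$$
c_0=\mathrm{GM}(\zeta^2)=\tfrac12e^{-\gamma_E}>1/3.57,
$$

where $\gamma_E$ is Euler's constant.

**Lemma 4** (Logarithmic drift). *Let $L\ge20$, and let the $y_\ell\sim\mathcal N(0,I_L)$ be independent. For fixed $U\in\mathbb R^{N\times L}$, $\alpha_\ell\in\mathbb R^N$ and unit vectors $u_\ell\in\mathbb R^L$,*

$$
\mathrm{GM}\Big(\big\|U-\sum_\ell\alpha_\ell u_\ell^\top(y_\ell y_\ell^\top-I)\big\|^2\Big)\ge\|U\|^2+c_0(L-19)\sum_\ell|\alpha_\ell|^2 .
$$

*Proof.* We use three facts.

(i) $\mathrm{GM}(f+f')\ge\mathrm{GM}(f)+\mathrm{GM}(f')$. This classical inequality follows from Jensen's inequality applied to $f/(f+f')$ and $f'/(f+f')$.

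(ii) Let $\xi$ be a centered Gaussian vector with covariance $\Lambda$. If $s\le\operatorname{tr}\Lambda-2\|\Lambda\|_2$, $b\ge0$ and $b+s\ge0$, then

$$
\mathrm{GM}(|x+\xi|^2+b)\ge|x|^2+b+s .
$$

To see this, put $x_t=x+\sqrt t\,\xi$ and $f_t=|x_t|^2+b+s(1-t)+\epsilon$, with $\epsilon>0$. For $0<t<1$, Gaussian integration by parts gives

$$
\frac{d}{dt}E\log f_t=E\Big\{\frac{\operatorname{tr}\Lambda-s}{f_t}-\frac{2x_t^\top\Lambda x_t}{f_t^2}\Big\}\ge0 .
$$

Integrate over $t$ and let $\epsilon\downarrow0$.

(iii) For every real $a$, the variable $f=(a+1-\zeta^2)^2+16\zeta^2$ satisfies $\mathrm{GM}(f)\ge a^2$.

If $a\ge0$, then $f\ge((\zeta-\sqrt a)^2+1)((\zeta+\sqrt a)^2+1)$. By (ii) with $b=1$ and $s=-1$, each factor has geometric mean at least $a$. If $-1\le a<0$, then $\mathrm{GM}(f)\ge16c_0>4$. If $a=-1-d$ with $d>0$, Cauchy–Schwarz gives $E\{\zeta^2/(d+\zeta^2)\}\ge1/(d+3)$. Hence

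$$
\mathrm{GM}(d+\zeta^2)\ge\big(E\{(d+\zeta^2)^{-1}\}\big)^{-1}\ge\frac{d(d+3)}{d+2}=d+1-\frac2{d+2}.
$$

By (i), $\mathrm{GM}(f)\ge(d+1)^2-4+16c_0\ge a^2$. This proves (iii).

Now condition on the independent standard Gaussians $\zeta_\ell=u_\ell^\top y_\ell$, and put $\varpi=\sum_\ell|\alpha_\ell|^2\zeta_\ell^2$. The matrix in the lemma is then Gaussian, with mean and covariance

$$
\bar U=U-\sum_\ell(\zeta_\ell^2-1)\alpha_\ell u_\ell^\top,\qquad \Lambda=\sum_\ell\zeta_\ell^2\,\alpha_\ell\alpha_\ell^\top\otimes(I-u_\ell u_\ell^\top).
$$

We have $\operatorname{tr}\Lambda=(L-1)\varpi$ and $\|\Lambda\|_2\le\varpi$. By (ii) and then (i), the geometric mean in the lemma is at least

$$
\mathrm{GM}\big(\|\bar U\|^2+(L-3)\varpi\big)\ge\mathrm{GM}\big(\|\bar U\|^2+16\varpi\big)+c_0(L-19)\sum_\ell|\alpha_\ell|^2 .
$$

Write $U=\|U\|U_1$ with $\|U_1\|=1$, and let $b_\ell=\langle U_1,\alpha_\ell u_\ell^\top\rangle$. Since $|b_\ell|\le|\alpha_\ell|$,

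$$
\|\bar U\|^2+16\varpi\ge\Big(\|U\|-\sum_\ell b_\ell(\zeta_\ell^2-1)\Big)^2+16\sum_\ell b_\ell^2\zeta_\ell^2 .
$$

Integrate the logarithm over one $\zeta_\ell$ at a time. By (i) and a rescaling of (iii), each integration gives a lower bound of the same form with index $\ell$ deleted from both sums. The final bound is $\|U\|^2$. ∎

**Theorem 3** (Almost-sure divergence). *Consider any network with $C=I$, under (3) and Assumption 1. Let $x_k(n)\sim\mathcal N(0,\lambda I_L)$ with $L\ge20$, set $\kappa=(L+1)\lambda$, and let the noises have bounded densities. If*

$$
\Theta>3.57\,\frac{L+1}{L-19},
$$

*then $\liminf_n n^{-1}\log|v(n)|>0$ almost surely, for every initialization.*

*Proof.* Apply Lemma 1 with $c=c_0(L-19)/(L+1)$. It gives $z>1$, a matrix $\Sigma$, and a node $j$ with $\mathbf a_j^\top\Sigma\mathbf a_j>0$. Let $\hat v(n)$ solve (8) from $\hat v(1)=\mu\,\mathbf a_j\otimes x_j(0)$. Put $f_n=\hat v^\top(n)\Sigma\hat v(n)$, so that $f_1>0$ almost surely.

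Let $V$ be the $N\times L$ matrix with rows $\hat v_\ell^\top(n)$. Conditionally on the past, apply Lemma 4 with $U=\Sigma^{1/2}B_0V$, $\alpha_\ell=m|\hat v_\ell(n)|\Sigma^{1/2}\mathbf a_\ell$, and $u_\ell$ the direction of $\hat v_\ell(n)$. By (7),

$$
E\{\log f_{n+1}\mid\text{past}\}\ge\log f_n+\log z .
$$

The Carbery–Wright inequality [14] states that a nonzero polynomial $f\ge0$ of degree at most four in Gaussian variables satisfies $\Pr(f\le\epsilon Ef)\le c_1\epsilon^{1/4}$, with $c_1$ absolute. Together with Markov's inequality, it bounds the conditional variance of $\log f_{n+1}$ by a constant. The strong law for martingales then gives $\liminf n^{-1}\log f_n\ge\log z>0$.

Finally, (4) gives $v(n)=z_j(0)\hat v(n)+v'(n)$, where the pair $(\hat v(n),v'(n))$ is independent of the noise sample $z_j(0)$. This sample has a bounded density, so

$$
\Pr\big(|v(n)|\le n^{-2}|\hat v(n)|\big)=O(n^{-2}).
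$$

The Borel–Cantelli lemma completes the proof. ∎

## VI. Examples

All examples use $C=I$, and all numbers are computed from the formulas above.

### A. Multitask learning on a directed ring

Let $A=I$ and let $P$ be the cyclic shift, so that each node regularizes toward its successor only. Put $y=\mu(\lambda+2\eta)$. As $N\to\infty$, the left side of (1) tends to $\beta/\sqrt{m(2-m)y(2-y)}$. The exact condition becomes

$$
\mu^3\lambda\kappa^2<(2-\mu\lambda)\,y\,(2-y).
$$

For $\kappa\ge\lambda$, the best regularization strength makes $y=1$. The limit then solves $\mu^3\lambda\kappa^2=2-\mu\lambda$. For Gaussian inputs, $\mu\lambda$ is thus of order $L^{-2/3}$, against $L^{-1}$ for an isolated node.

For instance, take $\lambda=1$ and $L=100$. The limit is $0.0196$ for $\eta=0$, $0.0514$ for $\eta=4$, and $0.0575$ for the best $\eta$. For $\eta=4$, condition (3) alone would allow $0.222$.

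### B. Networks with bounded neighborhoods

Suppose that each column of $A$ has at most $\delta$ nonzero entries. The term $t=0$ in (6) gives $\Theta\ge\beta/\delta$. In the setting of Theorem 3, divergence is therefore almost sure once $(\mu\lambda)^2(L-19)>3.57\,\delta$, whatever $N$, $P$ and $\eta$ are.

Now let $\eta=0$. Each row of $p_t$ is supported on at most $n_t=\min\{\delta^{t+1},N\}$ nodes, so robust stability requires

$$
\beta\sum_{t\ge0}\frac{(1-m)^{2t}}{n_t}<1. \tag{20}
$$

Let $N$ be a power of $\delta$, and let node $k$ average the nodes $\delta k,\dots,\delta k+\delta-1$ modulo $N$. This is the de Bruijn network, whose optimality for average consensus is shown in [15]. It has $h_t=1/n_t$, so (15) coincides with (20). Theorem 2 is therefore exact for this network. Moreover, within (3), its robust stability region contains that of every single-task network with the same $N$ and $\delta$.

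### C. An unbalanced network

Isotropic inputs are not the worst case on every network. Let $\eta=0$ and $A^\top=\mathbf 1\pi^\top$, where the probability vector $\pi$ has $\pi_1=N^{-1/2}$ and equal remaining entries. Choose $\mu\lambda=1$ and $\mu\kappa=3\sqrt N$. Then $\Theta=3\sqrt N\,|\pi|^2\le6/\sqrt N$.

Take $L=1$, give node 1 an isotropic input, and give the other nodes inputs $\pm\epsilon$. All nodes agree after one step. As $\epsilon\to0$, the mean-square growth factor of their common error tends to

$$
(1-\pi_1)^2+3\sqrt N\pi_1^2=1+\pi_1+\pi_1^2>1 .
$$

Hence no condition of the form $\Theta<\text{constant}$ ensures robust stability on all networks. Condition (15) is violated here, as it must be, because $N_e=\sqrt N$.

## VII. Conclusion and perspectives

We replaced the small step-size requirement of [1] by explicit conditions that hold for heterogeneous, colored and non-Gaussian data. On normal transitive networks, the condition is exact for the multitask and single-task algorithms. On arbitrary networks, we proved a sufficient condition, a variance bound and, for $C=I$, an almost-sure divergence result.

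Three questions remain open. We do not know whether the factor $1+\varepsilon$ can be removed for the clustered algorithm. The exact limit is unknown for general non-transitive or non-normal weights, and for $C\ne I$; Section VI-C shows that it cannot always be read from isotropic inputs. Finally, all our results assume temporally independent regressors, and tapped-delay-line inputs would need a separate analysis.
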